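\documentclass[12pt,reqno,oneside]{amsart}
\usepackage[letterpaper, total={6in, 9.1in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}

\newcommand{\T}{\mathbb{T}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Fs}{\mathscr{F}}
\newcommand{\Df}{\mathfrak{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Finite-dimensional data on Wasserstein space]{Inverse Problems on Wasserstein Space with Finite-dimensional Data: Uniqueness and Sharp Instability}
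\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Liu, Qian and Zhang recover running costs in transport equations on the Wasserstein space $\Pc(\T^n)$ from data given at every initial distribution, and attribute this to the infinite dimension of the data. We determine how far the set $E$ of initial distributions can be reduced. We treat their linear dynamic programming equation, and the master equation of weakly coupled monotone potential games with quadratic Hamiltonian and zero terminal cost. The costs are nonlocal, Wasserstein-Lipschitz, and bounded and holomorphic on a total variation neighborhood of $\Pc(\T^n)$.

H\"older stability holds for full data, and it forces $E$ to have metric entropy of order $r^{-n}$, that of the whole space. At noise level $e^{-\ell}$, the best worst-case error is $\exp(-\Theta(\ell^{1/2}))$ among sets of uniformly bounded densities, $\exp(-\Theta((d\ell)^{1/3}))$ among sets with covering numbers $O(r^{-d})$, $d\ge1$, and $\exp(-\Theta((\log \ell)^{1/2}))$ among analytic families with a fixed number of parameters. Uniqueness needs far less. One explicit analytic arc suffices. For the dynamic programming equation with a generic drift potential, so does the orbit of one generic point mass.
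\end{abstract}

\maketitle

\section{Introduction}

Mean field control and mean field games lead to partial differential equations in which one variable is a probability measure. The two basic examples are the dynamic programming equation (DPE) and the master equation. Their forward theory is well developed \cite{LL,CDLL}. The corresponding inverse problem asks for the running cost, given observations of the value function.

Inverse problems for mean field game systems are studied in \cite{LMZ,RSWZ,LLZ}, among others. Liu, Qian and Zhang \cite{LQZ} pose them directly on the Wasserstein space. Their Theorem 4.10 states that an analytic running cost $F(m)$ in a linear DPE is determined by the values $U(0,m)$ for all $m\in\Pc(\T^n)$. They also study the master equation, with the initial value function and the final distribution as data. In their Section 2.1 they argue, by counting variables, that uniqueness should not be expected in general if $m$ is replaced by a finite-dimensional parameter. They describe their theory as one of well-posedness in Hadamard's sense, but their inverse theorems concern uniqueness only.

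This suggests a question. Keep the equation on $\Pc(\T^n)$, but collect data only for initial distributions in a set $E$. How large must $E$ be for uniqueness, and how large for stability?

We know of no earlier answer. The stability estimates of Geng, Liu and Song \cite{GLS} concern the dependence of the master field on the terminal cost, with the running cost fixed. The results on finitely many measurements in \cite{APSS,Car} have a finite-dimensional unknown. In \cite{BY}, maps and vector fields on a finite-dimensional manifold are recovered from finitely many densities, possibly taken along one orbit. Trajectories as uniqueness sets for analytic functions of finitely many variables are studied in \cite{Shu}. Holomorphic functions of infinitely many variables can be recovered at algebraic rates under summability conditions on the variables \cite{CDS,ADM}. Analyticity along mixtures of measures, which is the notion used in \cite{LQZ}, imposes no such condition.

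We answer the question for the linear DPE of \cite{LQZ}, and for the master equation of weakly coupled monotone potential games with quadratic Hamiltonian and zero terminal cost. In both cases the costs obey an a priori Lipschitz bound and an a priori bound on their analytic extension.

\begin{enumerate}
\item Full data give H\"older stability. No set $E$ whose metric entropy is of smaller order than that of $\Pc(\T^n)$ does.\smallskip
\item We find the best modulus of stability, up to constants in the exponent, for bounded densities, for finite-dimensional sets, and for analytic families. The last of these is worse than every negative power of the logarithm.\smallskip
\item Uniqueness holds with one explicit arc of initial distributions. For the DPE we characterize when the orbit of a single population suffices, and the condition holds generically. For games, a generic orbit suffices if the drift potential is nonresonant and the true coupling has vanishing linearization at the static solution.
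\end{enumerate}

For these two problems, therefore, infinite-dimensional data are unnecessary for uniqueness and necessary for H\"older stability.

Section 2 states the results and describes the methods. Section 3 contains the function theory on the Wasserstein space. Section 4 treats the DPE and Section 5 the master equation.

\section{Main results and technical developments}

\subsection{Statement of main results}

Let $\T^n=\mathbb R^n/\mathbb Z^n$ and $\Pc=\Pc(\T^n)$, with the $1$-Wasserstein distance $\Df$. Let $N(E,r)$ be the least number of $\Df$-balls of radius $r$ needed to cover $E\subset\Pc$. Let $\Xc$ be the space of complex measures on $\T^n$ with the total variation norm $\|\cdot\|$. Fix $\rho>0$ and put
\[
\Oc_\rho=\{\mu\in\Xc:\ \|\mu-m\|<\rho\ \text{ for some } m\in\Pc\}.
\]
Flat derivatives are normalized by $\int\frac{\delta F}{\delta m}(m,x)\,dm(x)=0$.

\begin{definition}
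The class $\Ac_\rho$ consists of the holomorphic functions $F:\Oc_\rho\to\mathbb C$ with $|F|\le1$ which are real and $1$-Lipschitz on $(\Pc,\Df)$.

The class $\Bc_\kappa$ consists of the holomorphic maps $\mu\mapsto\Fs(\cdot,\mu)$ from $\Oc_\rho$ to $C^3(\T^n;\mathbb C)$ which are bounded by $\kappa$, are real at real measures, are $\kappa$-Lipschitz on $(\Pc,\Df)$, and satisfy
\begin{equation}\label{pot}
\Fs(x,m)=F(m)+\frac{\delta F}{\delta m}(m,x),\qquad m\in\Pc,
\end{equation}
for some convex function $F$ on $\Pc$.
\end{definition}

We identify costs that agree on $\Pc$, and $\|\cdot\|_\infty$ is the supremum over $\Pc$ or over $\T^n\times\Pc$. For $\rho>2$, the Taylor series of $F\in\Ac_\rho$ at any point of $\Pc$ converges on all of $\Pc$, as in \cite[Definition 3.6]{LQZ}. In \eqref{pot} we have $F(m)=\int\Fs(x,m)\,dm(x)$, and convexity of $F$ is the Lasry--Lions monotonicity of $\Fs$.

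Fix $T>0$ and $f\in C^\infty(\T^n)$. Put $L=\Delta-\nabla f\cdot\nabla$, $P_t=e^{tL}$ and $\hat m=e^{-f}/\int e^{-f}$. We consider two problems.

\smallskip
\noindent\textbf{Problem I.} The unknown is $F\in\Ac_\rho$ in the DPE
\[
-\partial_tU-\int_{\T^n} L\frac{\delta U}{\delta m}\,dm=F(m),\qquad U(T,m)=G(m),
\]
where $G$ is known. The datum at $m_0$ is the value of the solution by characteristics,
\begin{equation}\label{dpe}
U(0,m_0)=G(P_T^*m_0)+\Mc F(m_0),\qquad \Mc F(m_0)=\int_0^TF(P_t^*m_0)\,dt.
\end{equation}

\noindent\textbf{Problem II.} The unknown is $\Fs\in\Bc_\kappa$ in the master equation with Hamiltonian $\frac12|p|^2+\nabla f(x)\cdot p$ and zero terminal cost. We always assume that $0<\kappa\le\kappa_0$, where $\kappa_0=\kappa_0(n,T,f,\rho)$ is small. As in \cite{CDLL}, the master field is given by $U(0,x,m_0)=u(0,x)$, where
\begin{equation}\label{mfg}
\begin{cases}
-\partial_tu-Lu+\frac12|\nabla u|^2=\Fs(x,m(t)), & u(T)=0,\\
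\partial_tm-L^*m-\dv(m\nabla u)=0, & m(0)=m_0.
\end{cases}
\end{equation}
The datum at $m_0$ is the pair $(u(0),m(T))$, as in \cite[Section 5.3]{LQZ}. The distance between two data is $\|u_1(0)-u_2(0)\|_{C^0}+\Df(m_1(T),m_2(T))$.

\smallskip
For either problem, the \emph{modulus of stability} $\omega_E(\eps)$ is the supremum of the $\|\cdot\|_\infty$-distance between two costs in the class whose data differ by at most $\eps$ at every $m_0\in E$. Uniqueness means $\omega_E(0)=0$. Throughout,
\[
\ell=\log(1/\eps).
\]
Positive constants $c,C$ depend only on $n,T,f,\rho,\kappa$ unless we say otherwise. In the estimates leading to the choice of $\kappa_0$ they do not depend on $\kappa$.

\begin{theorem}[H\"older stability requires full entropy]\label{thmA}
In Problem I, $c\eps^{1/3}\le\omega_\Pc(\eps)\le C\eps^{1/3}$ for small $\eps$. In Problem II, $\omega_\Pc(\eps)\le C\eps^{1/8}$. Conversely, in either problem, if $\omega_E(\eps)=O(\eps^\beta)$ for some $\beta>0$, then
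\begin{equation}\label{entropy}
\log N(E,r)\ge c_\beta\, r^{-n}\quad\text{for all small } r.
\end{equation}
\end{theorem}

The order in \eqref{entropy} is the largest possible. Indeed, move the mass of $m$ to a grid with $M\asymp r^{-n}$ points, order these along a nearest-neighbor path, and round the cumulative masses to multiples of $1/M$. This moves $m$ by $O(r)$ and has at most $4^M$ outcomes.

\begin{theorem}[Optimal moduli]\label{thmB}
Statements (1)--(3) hold in both problems, for $\eps$ below a threshold that depends on $E$.
\begin{enumerate}
\item If $E$ consists of uniformly bounded densities, then
\[
\omega_E(\eps)\ge\exp(-C\ell^{1/2}).
\]
If $E$ is the set of smooth probability densities in a $C^s$-neighborhood of $\hat m$, then $\omega_E(\eps)\le\exp(-c_E\,\ell^{1/2})$.
\item Let $d\ge1$. If $N(E,r)=O(r^{-d})$, then
\[
\omega_E(\eps)\ge\exp(-C(d\ell)^{1/3}).
\]
Some such set satisfies $\omega_E(\eps)\le\exp(-c(d\ell)^{1/3})$.
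\item If $E=\{m_\theta:\theta\in[0,1]^d\}$, where $\theta\mapsto m_\theta\in\Xc$ is holomorphic near $[0,1]^d$, then
\[
\omega_E(\eps)\ge\exp(-C(d\log\ell)^{1/2}).
\]
The arc \eqref{arc} below satisfies $\omega_E(\eps)\le\exp(-c(\log\ell)^{1/2})$.
\item In Problem I, for large $M$,
\[
\exp(-C(\log M)^{1/2})\le\inf_{\#E\le M}\omega_E(0)\le\exp(-c(\log M)^{1/2}).
\]
\end{enumerate}
\end{theorem}

To define the arc, list the functions $\cos 2\pi\xi\cdot x$ and $\sin2\pi\xi\cdot x$, with $\xi\in\mathbb Z^n\setminus\{0\}$ taken up to sign, as $e_1,e_2,\dots$ in order of increasing $|\xi|$. Let $p_j$ be the $j$th prime and $\rho_1=\min(1,\rho)$. Put
\begin{equation}\label{arc}
m_\theta=1+\rho_1\sum_{j\ge1}p_j^{-\theta}e_j,\qquad 4\le\theta\le5.
\end{equation}
By Theorem \ref{thmB}, the data along this arc determine the cost in both problems.

In the last theorem the initial distributions are not designed. Each one is the final distribution of the preceding experiment. Let $0<\lambda_1\le\lambda_2\le\cdots$ be the nonzero eigenvalues of $-L$, repeated with multiplicity, and let $\varphi_j$ be real eigenfunctions, orthonormal in $L^2(\hat m)$. We call $f$ \emph{nonresonant} if the $\lambda_j$ are linearly independent over $\mathbb Q$.

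\begin{theorem}[One population]\label{thmC}
The nonresonant $f$ form a dense $G_\delta$ subset of $C^\infty(\T^n)$.
\begin{enumerate}
\item In Problem I, the data at $P_{jT}^*m_0$, $j=0,1,2,\dots$, determine every $F\in\Ac_\rho$ if and only if $f$ is nonresonant and $\int\varphi_j\,dm_0\ne0$ for all $j\ge1$.
\item In Problem II, let $f$ be nonresonant. Suppose that $\Fs_1\in\Bc_\kappa$, that $\Fs_1(\cdot,\hat m)$ is constant, and that $\frac{\delta\Fs_1}{\delta m}(\cdot,\hat m)=0$. Let $\Psi_1$ be its map $m_0\mapsto m(T)$. Then for $m_0$ in a dense $G_\delta$ subset of $\Pc$, no other cost in $\Bc_\kappa$ has the same data as $\Fs_1$ at all the points $\Psi_1^j(m_0)$, $j\ge0$.
\end{enumerate}
\end{theorem}

Nodal sets are nowhere dense by unique continuation, so the condition on $m_0$ in (1) holds for $m_0=\delta_x$ with generic $x$. The vanishing of the linearization in (2) is also assumed in \cite[Theorems 5.12 and 6.4]{LQZ}.

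\subsection{Technical developments}

The lower bounds come from multilinear forms of degree $k$ in the masses of many small cells. These forms span a space of dimension up to $2^{k^2}$, yet each becomes an admissible cost after multiplication by $e^{-Ck}$. We use this freedom to make a form vanish to high order on a net of the set swept out by the trajectories from $E$. Counting dimensions to prove instability is the method of Mandache \cite{Man}; see also \cite{KRS}. Imposing high-order zeros by linear algebra is the classical device of auxiliary polynomials.

The matching upper bounds use polarization and, for the arc, Bohr's correspondence between power series in infinitely many variables and Dirichlet series \cite{Bohr}. Theorem \ref{thmC} uses a compact composition operator. The description of the spectra of such operators through Taylor coefficients is known \cite{GGL}, and we prove what we need. We derive generic nonresonance from the independence of squared eigenfunctions, following the strategy of \cite{PS,MS}. For games, the classical conservation of energy links the data to the cost.

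Our lower bounds use only polynomials in finitely many smooth moments. In Problem II the examples are strictly monotone, and their entire equilibria are close, so observing \eqref{mfg} on all of $[0,T]\times\T^n$ would not help. We make no claim about local couplings, which are the subject of \cite[Theorem 5.10]{LQZ}. We also prove no stability estimate for the orbits in Theorem \ref{thmC}.

\section{Analytic Functions on the Wasserstein Space}

\subsection{Polynomials that are small on a given set}

Let $k\ge4$ be even and let $16\le J\le2^k$. For $1\le i\le k$ and $1\le j\le J$, choose points $x_{ij}$ and smooth functions $0\le\chi_{ij}\le1$ with disjoint supports of volume at most $1/(kJ)$, such that
\[
\chi_{ij}(x_{ij})=1,\qquad \|\chi_{ij}\|_{C^s}\le C_s(kJ)^{s/n}\quad\text{for all } s.
\]
Put $z_{ij}(\mu)=k\int\chi_{ij}\,d\mu$, and give $\mathbb C^{kJ}$ the norm $|z|=k^{-1}\sum|z_{ij}|$. Since the supports are disjoint,
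\begin{equation}\label{zlip}
|z(\mu)|\le\|\mu\|,\qquad |z(m)-z(m')|\le C(kJ)^{1/n}\,\Df(m,m').
\end{equation}
A \emph{test polynomial} of degree $k$ is a function $W(\mu)=w(z(\mu))$, where
\[
w(z)=\sum_{j_1,\dots,j_k=1}^Ja_{j_1\dots j_k}\,z_{1j_1}\cdots z_{kj_k},\qquad a_{j_1\dots j_k}\in\mathbb R,\quad\max|a_{j_1\dots j_k}|=1.
\]
Any system of fewer than $J^k$ real homogeneous linear conditions on $w$ is satisfied by some test polynomial.

The inequality of arithmetic and geometric means gives $|w(z)|\le|z|^k$. Moreover $W(k^{-1}\sum_i\delta_{x_{ij_i}})=a_{j_1\dots j_k}$. Hence
\begin{equation}\label{normone}
\|W\|_\infty=1.
\end{equation}
By Cauchy's estimates, $w$ and its first two derivatives are bounded by $C^k$ on $\{|z|\le1+\rho\}$. By \eqref{zlip}, the functions $w\circ z$ and $\partial_{ij}w\circ z$ therefore have Lipschitz constants at most $C^k$ on $(\Pc,\Df)$. We write
\[
[W](m)=|w(z(m))|+\max_{i,j}|\partial_{ij}w(z(m))|.
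\]

\begin{lemma}\label{aux}
If $Z\subset\Pc$ and $N(Z,r)<(J/4)^{k/2}$, then some test polynomial satisfies $[W]\le(C(kJ)^{1/n}r)^{k/4}$ on $Z$.
\end{lemma}

\begin{proof}
Let $z^0=z(m^0)$, where $m^0$ is the center of a covering ball. Each monomial of $y\mapsto w(z^0+y)$ contains at most one variable from each of the $k$ groups. There are at most $2^kJ^{k/2}$ such monomials of degree less than $k/2$. Requiring their coefficients to vanish at every center imposes fewer than $J^k$ conditions, so some test polynomial meets them.

We have $|w(z^0+y)|\le2^k$ for $|y|\le1$. The Schwarz lemma improves this to $2^k|y|^{k/2}$. By \eqref{zlip}, every point of $z(Z)$ is within $\tau=C(kJ)^{1/n}r$ of some $z^0$. If $\tau\le1/2$, Cauchy's estimate on a ball of radius $\tau$ gives $[W]\le C^k\tau^{k/2-1}\le C^k\tau^{k/4}$. If $\tau>1/2$, the claim follows from $[W]\le C^k$.
\end{proof}

For a small angle $\vartheta>0$, let $\Rc$ be the rhombus
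\[
\Rc=\{t\in\mathbb C:\ |\arg t|<\vartheta,\ |\arg(T-t)|<\vartheta\}.
\]

\begin{definition}
A map $(t,m_0)\mapsto m(t;m_0)$ from $[0,T]\times\Pc$ to $\Pc$ is an \emph{admissible flow} if:
\begin{enumerate}
\item its restriction to $0<t<T$ extends to a holomorphic map $\Rc\times\Oc_{\rho/2}\to\Oc_\rho$;
\item $\Df(m(t;m_0),m(t';m_0'))\le C|t-t'|^{1/2}+C\,\Df(m_0,m_0')$;
\item $\|m(t;m_0)\|_{L^\infty}\le C\|m_0\|_{L^\infty}$ for bounded densities $m_0$.
\end{enumerate}
We write $Z_E=\{m(t;m_0):0\le t\le T,\ m_0\in E\}$.
\end{definition}

\begin{proposition}\label{lower}
Suppose that, for some admissible flow and some constant $C_0$,
\begin{equation}\label{transfer}
\begin{gathered}
\omega_E(\eps)\ge e^{-C_0k}\ \text{ whenever a test polynomial of degree $k$}\\
\text{satisfies } [W]\le\eps \text{ on } Z_E.
\end{gathered}
\end{equation}
Then the converse part of Theorem \ref{thmA} and the lower bounds in Theorem \ref{thmB}(1)--(3) hold.
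\end{proposition}

\begin{proof}
Property (2) of the flow gives
\begin{equation}\label{cover}
N(Z_E,r)\le Cr^{-2}N(E,cr),\qquad 0<r<1.
\end{equation}

\textbf{Entropy.} Suppose that $\omega_E(\eps)=O(\eps^\beta)$. Take $J=16$, and let $k$ be the largest even integer not exceeding $(\eta/r)^n$, where $\eta$ is small. If $N(Z_E,r)<2^k$, then Lemma \ref{aux} and \eqref{transfer} give
\[
e^{-C_0k}\le\omega_E\big((C\eta)^{k/4}\big)=O\big((C\eta)^{\beta k/4}\big).
\]
This is false if $\eta=\eta(\beta)$ is small and $k$ is large. Hence $N(Z_E,r)\ge2^k$ for all small $r$, and \eqref{entropy} follows from \eqref{cover}.

In the remaining cases we take $J=2^k$, with $k$ large depending on $E$.

\textbf{Bounded densities.} The densities in $Z_E$ are bounded by some $M$, so $0\le z_{i1}\le M2^{-k}$ on $Z_E$. The form $w=z_{11}\cdots z_{k1}$ then has $[W]\le2^{-k^2/2}$. Apply \eqref{transfer} with $k\asymp\ell^{1/2}$.

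\textbf{Dimension $d$.} Take $r=2^{-k^2/(12d)}$. Since $d+2\le3d$, \eqref{cover} gives
\[
N(Z_E,r)=O(2^{k^2/4})<(J/4)^{k/2}.
\]
Lemma \ref{aux} yields $[W]\le2^{-k^3/(50d)}$. Apply \eqref{transfer} with $k\asymp(d\ell)^{1/3}$.

\textbf{Analytic families.} The map $(t,\theta)\mapsto m(t;m_\theta)$ is holomorphic from $\Rc\times\mathcal U$ to $\Oc_\rho$, for some complex neighborhood $\mathcal U$ of $[0,1]^d$. Put $b=\lfloor2^{k^2/(d+3)}\rfloor$. The set $[2^{-b},T-2^{-b}]\times[0,1]^d$ is covered by $O(b)$ polydiscs whose doubles lie in $\Rc\times\mathcal U$: take the radius in $t$ proportional to $\min(t,T-t)$, and a fixed radius in $\theta$.

Compose the $kJ+1$ functions $w\circ z$ and $\partial_{ij}w\circ z$ with this map. Require their Taylor coefficients of order less than $b$ to vanish at all the centers. This imposes $O(b^{d+2}k2^k)<2^{k^2}$ real linear conditions, so some test polynomial meets them. The Schwarz lemma gives $[W]\le C^k2^{-b}$ on the covered part of $Z_E$. Property (2) of the flow then gives $[W]\le C^k2^{-b/2}$ on all of $Z_E$. Take the least even $k$ with $b\ge4\ell$. Then $k\le C(d\log\ell)^{1/2}$ and $[W]\le\eps$, so \eqref{transfer} applies.
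\end{proof}

\subsection{Propagation of smallness}

\begin{lemma}\label{onevar}
Let $V\in\Ac_{\rho/2}$, let $\bar m,m\in\Pc$ and $k\ge1$, and write
\[
g(s)=V(\bar m+s(m-\bar m))=\sum_{j\ge0}g_js^j\quad\text{near } s=0.
\]
Put $s_0=e^{-1}\min(1,\rho/4)$.
\begin{enumerate}
\item If $|g_j|\le e^{-k}$ for $j\le k$, then $|V(m)|\le Ce^{-ck}$.
\item If $0<\sigma\le s_0$ and $|g(i\sigma/k)|\le\sigma^{k+1}$ for $i=0,\dots,k$, then $|g_j|\le C^k\sigma$ for $j\le k$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $g$ is holomorphic and bounded by $1$ within distance $\rho/4$ of $[0,1]$. Thus $|g_j|\le(4/\rho)^j$.

In (1), it follows that $|g|\le3e^{-k}$ on $\{|s|\le s_0\}$. The two-constants theorem \cite[Section 4.3]{Ran} then bounds $g(1)$.

In (2), the Taylor polynomial of degree $k$ is at most $C^k\sigma^{k+1}$ at the nodes. The absolute values of the coefficients of all the Lagrange basis polynomials for $0,1/k,\dots,1$ have sum at most
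\[
\sum_{i=0}^k\frac{(2k)^k}{i!\,(k-i)!}\le(4e)^k.
\]
Interpolating in the variable $s/\sigma$ gives $|g_j|\sigma^j\le C^k\sigma^{k+1}$.
\end{proof}

\begin{proposition}\label{upper}
Let $\eps$ be small and $M$ large. For the sets $E$ below, every $V\in\Ac_{\rho/2}$ with $|V|\le\eps$ on $E$ satisfies the stated bound.
\begin{enumerate}
\item For the smooth densities in a $C^s$-neighborhood of $\hat m$, $\|V\|_\infty\le\exp(-c_E\,\ell^{1/2})$.
\item For a suitable set with $N(E,r)=O(r^{-d})$, $\|V\|_\infty\le\exp(-c(d\ell)^{1/3})$.
\item For the arc \eqref{arc}, $\|V\|_\infty\le\exp(-c(\log\ell)^{1/2})$.
\end{enumerate}
There is also a set of at most $M$ points such that every $V\in\Ac_{\rho/2}$ vanishing on it satisfies $\|V\|_\infty\le\exp(-c(\log M)^{1/2})$.
\end{proposition}

\begin{proof}
\textbf{Smooth densities.} Mollify $m\in\Pc$ at scale $e^{-k}$. The result $m'$ has $\Df(m,m')\le Ce^{-k}$ and $\|m'\|_{C^s}\le C_se^{(n+s)k}$. Let $\sigma=e^{-Ak}$, with $A=A(E)$ large. Then $\hat m+t(m'-\hat m)\in E$ for $0\le t\le\sigma$. If $\eps\le\sigma^{k+1}$, the two parts of Lemma \ref{onevar} give $|V(m')|\le Ce^{-ck}$, and the same bound for $V(m)$ follows. We may take $k\asymp\ell^{1/2}$.

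\textbf{Finite sets.} Let $\Gamma_k$ be the set of measures $j^{-1}(\delta_{x_1}+\dots+\delta_{x_j})$ with $1\le j\le k$ and all $x_i$ in the grid $2^{-k}\mathbb Z^n/\mathbb Z^n$. Put
\[
E(k,\sigma)=\Big\{\hat m+\frac{i\sigma}k(\gamma-\hat m):\ 0\le i\le k,\ \gamma\in\Gamma_k\Big\}.
\]
This set has at most $k(k+1)2^{nk^2}$ points. We claim that, for a large constant $A$,
\begin{equation}\label{layer}
\sigma\le e^{-Ak}\ \text{ and }\ |V|\le\sigma^{k+1}\text{ on }E(k,\sigma)\quad\Longrightarrow\quad\|V\|_\infty\le Ce^{-ck}.
\end{equation}

Let $T_j=D^jV(\hat m)/j!$, and write $T_j[\nu]=T_j(\nu,\dots,\nu)$. Lemma \ref{onevar}(2) gives $|T_j[\gamma-\hat m]|\le C^k\sigma$ for $j\le k$ and $\gamma\in\Gamma_k$. For grid points $x_1,\dots,x_j$, polarization reads
\[
T_j(\delta_{x_1}-\hat m,\dots,\delta_{x_j}-\hat m)=\frac1{j!}\sum_{\emptyset\ne S\subset\{1,\dots,j\}}(-1)^{j-|S|}|S|^j\,T_j[\gamma_S-\hat m],
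\]
where $\gamma_S=|S|^{-1}\sum_{i\in S}\delta_{x_i}\in\Gamma_k$. The right side is at most $(2e)^jC^k\sigma\le e^{-k}$ in modulus. If $m\in\Pc$ is supported on the grid, integration against $m^{\otimes j}$ gives $|T_j[m-\hat m]|\le e^{-k}$. Lemma \ref{onevar}(1) then bounds $V(m)$. Every measure is within $C2^{-k}$ of one supported on the grid, so \eqref{layer} follows. Taking $k\asymp(\log M)^{1/2}$ proves the last assertion of the proposition.

\textbf{Dimension $d$.} Let $\sigma_k=2^{-2nk^2/d}$ and $E=\bigcup_{k\ge1}E(k,\sigma_k)$. The $k$th layer lies within $C\sigma_k$ of $\hat m$. For $C\sigma_{k+1}\le r<C\sigma_k$ we therefore have
\[
N(E,r)\le1+2k^32^{nk^2}=O(\sigma_k^{-d})=O(r^{-d}).
\]
The inequality $\eps\le\sigma_k^{k+1}$ holds with $k\asymp(d\ell)^{1/3}$. For small $\eps$ we also have $\sigma_k\le e^{-Ak}$, and \eqref{layer} applies.

\textbf{The arc.} For finitely supported $y$, expand $V(1+\rho_1\sum y_je_j)=\sum_\alpha v_\alpha y^\alpha$. Write $b_q=v_\alpha$ when $q=\prod p_j^{\alpha_j}$. Since $\sum p_j^{-2}<1/2$, the polydisc $|y_j|\le p_j^{-2}$ is mapped into $\Oc_{\rho/2}$. Cauchy's estimates give $|b_q|\le q^2$. The function $h(\theta)=V(m_\theta)$ is holomorphic and bounded by $1$ for $\operatorname{Re}\theta>2$. Truncating to finitely many primes and passing to the limit, we get
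\[
h(\theta)=\sum_{q\ge1}b_qq^{-\theta},\qquad\operatorname{Re}\theta\ge4.
\]

In the half-plane $\operatorname{Re}\theta>2$ slit along $[4,5]$, the harmonic measure of the slit at $4+\mathrm it$ is at least $c/(1+t^2)$. To see this, compare it outside the disc $|\theta-9/2|\le1$ with the Green function of the half-plane with pole $9/2$. The two-constants theorem gives $|h(4+\mathrm it)|\le\exp(-c\ell/(1+t^2))$.

Now average $h(4+\mathrm it)q^{\mathrm it}$ over $|t|\le\ell^{1/3}$. Since $|\log(q/q')|\ge1/(2q)$ for integers $q'\ne q$, and $\sum|b_{q'}|q'^{-4}\le2$, the average is $b_qq^{-4}+O(q\ell^{-1/3})$. Hence
\begin{equation}\label{bq}
|b_q|\le Cq^5\ell^{-1/3}.
\end{equation}

Given $m\in\Pc$, let $m'\in\Pc$ be its Fej\'er mean of order $\lceil e^{2k}\rceil$. Then $\Df(m,m')\le Ce^{-k}$, and $m'=1+\rho_1\sum_{j\le I}y_je_j$ with $I\le e^{Ck}$ and $|y_j|\le2/\rho_1$. Apply Lemma \ref{onevar} to the segment from $1$ to $m'$. For $j\le k$, the coefficient $g_j=\sum_{|\alpha|=j}v_\alpha y^\alpha$ has at most $I^k$ terms, each with $q\le p_I^k\le e^{Ck^2}$. By \eqref{bq}, $|g_j|\le e^{Ck^2}\ell^{-1/3}$. This is at most $e^{-k}$ for some $k\asymp(\log\ell)^{1/2}$, and then $|V(m)|\le Ce^{-ck}$.
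\end{proof}

\subsection{Orbits as sets of uniqueness}

Let $\Dc$ be the set of complex $L^1$ densities of mass one that lie in $\Oc_{\rho/4}$. It is a bounded convex open subset of an affine Banach space. Let $H^\infty(\Dc)$ be the space of bounded holomorphic functions on it.

\begin{lemma}\label{orbit}
Let $f$ be nonresonant. Let $\Psi$ map $\Dc$ holomorphically into a compact subset of $\Dc$, with $\Psi(\hat m)=\hat m$ and $D\Psi(\hat m)=P_T^*$. Define $KV=V\circ\Psi$ on $H^\infty(\Dc)$.
\begin{enumerate}
\item $K$ is compact. Its nonzero eigenvalues are algebraically simple and have the form $\tau=e^{-T\alpha\cdot\lambda}$, with $\alpha$ a finitely supported multi-index. No corresponding eigenfunction $\zeta_\tau$ vanishes identically on $\Pc\cap\Dc$.
\item Suppose that $m_1\in\Dc$ and $\zeta_\tau(m_1)\ne0$ for all $\tau$. If $V\in H^\infty(\Dc)$ vanishes at $\Psi^j(m_1)$ for all $j\ge0$, then $V=0$.
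\end{enumerate}
\end{lemma}

\begin{proof}
Compactness follows from Cauchy's estimates and the Arzel\`a--Ascoli theorem. Define continuous functionals $v_\alpha$ on $H^\infty(\Dc)$ by
\[
V\Big(\hat m+\sum_jy_j\varphi_j\hat m\Big)=\sum_\alpha v_\alpha(V)\,y^\alpha
\]
for small, finitely supported $y$. They depend only on the restriction of $V$ to $\Pc\cap\Dc$. The functions $\varphi_j\hat m$ span a dense subspace of the mean-zero functions in $L^1$. So $V$ vanishes to order $k$ at $\hat m$ exactly when $v_\alpha(V)=0$ for $|\alpha|<k$. If all $v_\alpha(V)$ vanish, then $V=0$.

The operator $K$ preserves vanishing to order $k$. For such $V$, the chain rule and $P_T^*(\varphi_j\hat m)=e^{-T\lambda_j}\varphi_j\hat m$ give
\begin{equation}\label{lowest}
v_\alpha(KV)=e^{-T\alpha\cdot\lambda}v_\alpha(V),\qquad|\alpha|=k.
\end{equation}
Let $V\ne0$ be a generalized eigenvector with eigenvalue $\tau$. Choose $\alpha$ of least degree with $v_\alpha(V)\ne0$. Then $\tau=e^{-T\alpha\cdot\lambda}$ by \eqref{lowest}. By nonresonance, $\tau$ determines $\alpha$. Thus $v_\alpha$ is injective on the generalized eigenspace, which proves (1).

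For (2), fix $r>0$. The Riesz decomposition gives a finite sum
\[
V=\sum_{\tau>r}b_\tau\zeta_\tau+V_r,\qquad\limsup_{j\to\infty}\|K^jV_r\|^{1/j}\le r.
\]
We have $(K^jV)(m_1)=0$ for all $j$, and the numbers $\tau$ are distinct and positive. Considering the largest $\tau$ with $b_\tau\ne0$ shows that all $b_\tau$ vanish. Since $r$ is arbitrary, $\|K^jV\|^{1/j}\to0$. By \eqref{lowest}, this is impossible unless $V=0$.
\end{proof}

\begin{lemma}\label{generic}
The nonresonant $f$ form a dense $G_\delta$ subset of $C^\infty(\T^n)$.
\end{lemma}

\begin{proof}
Each nontrivial integer relation $\sum_{j=1}^Ia_j\lambda_j=0$ defines a closed set of $f$. By Baire's theorem, it suffices to show that this set has empty interior.

The operator $-L$ is conjugate to $-\Delta+\frac14|\nabla f|^2-\frac12\Delta f$. Conversely, let $q$ be smooth, and let $\mu_0<\mu_1\le\cdots$ and $\psi_j$ be the eigenvalues and normalized eigenfunctions of $-\Delta+q$, with $\psi_0>0$. Then $f=-2\log\psi_0$ depends continuously on $q$, and $\lambda_j=\mu_j-\mu_0$. Every $f$ arises in this way up to an additive constant. Thus, if the closed set had interior, a nontrivial relation $\sum_{j=0}^Ia_j\mu_j(q)=0$ would hold on a nonempty open set $\mathcal Q\subset C^\infty(\T^n)$.

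\textbf{A reference potential.} Consider the Fr\'echet space of potentials $\sum_lq_l(x_l)$ with $q_l\in C^\infty(\T)$ vanishing on $[0,1/2]$. Suppose that such a potential has a multiple eigenvalue. Its eigenspace contains two product eigenfunctions whose $l$th factors $\psi,\tilde\psi$ are real and orthonormal, for some $l$. Their squares are not identical on $(1/2,1)$. Otherwise $\psi=\pm\tilde\psi\ne0$ on an interval, so the two factors have the same eigenvalue and agree up to sign everywhere.

Perturb $q_l$ in a direction $h$ supported in $(1/2,1)$ with $\int h(\psi^2-\tilde\psi^2)\ne0$. The first-order perturbation matrix is not scalar, so the eigenvalue splits. Repeating this and using Baire's theorem, we obtain $q^*$ in this space with simple spectrum.

Each one-dimensional factor of $q^*$ then has simple spectrum. On $[0,1/2]$, the square of an eigenfunction with eigenvalue $\nu\ne0$ is a constant plus a nontrivial combination of $e^{\pm2\sqrt{-\nu}\,x}$. Distinct eigenvalues give distinct exponents, and at most one eigenvalue is zero. So these squares are linearly independent. By taking tensor products, the squared eigenfunctions of $-\Delta+q^*$ are linearly independent.

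\textbf{Continuation.} Take $q\in\mathcal Q$ and put $q_s=(1-s)q+sq^*$. By Rellich's theorem \cite[Theorem VII.3.9]{Kato}, $-\Delta+q_s$ has a complete orthonormal system of eigenpairs analytic in $s\in[0,1]$. The eigenvalue branches are distinct at $s=1$, so the spectrum is simple for all but countably many $s$. Choose such an $s_1$ with $q_{s_1}\in\mathcal Q$.

For $s$ near $s_1$, the first $I+1$ eigenvalues are simple and follow fixed branches. Differentiating the relation at $q_s$ in an arbitrary smooth direction gives $\sum_{j=0}^Ia_j|\psi_j(s)|^2=0$. This identity is analytic in $s$ along the branches, so it persists at $s=1$. This contradicts the choice of $q^*$.
\end{proof}

\section{The Dynamic Programming Equation}

\subsection{Estimates for the forward problem}

We collect standard facts about $P_t$. Duhamel's expansion around $e^{t\Delta}$ shows that $P_t$ is holomorphic for $\operatorname{Re}t>0$, and that
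\begin{equation}\label{smooth}
\|P_t\|_{C^j\to C^j}+|t|^{1/2}\|P_t\|_{C^j\to C^{j+1}}\le C
\end{equation}
for $0\le j\le3$, $|\arg t|\le\pi/4$ and $|t|\le2T$. For real $t$, the operator $P_t^*$ is a contraction of $\Xc$ that preserves $\Pc$. By Cauchy's estimate, $\|P_t^*-P_{\operatorname{Re}t}^*\|\le C\vartheta$ on $\Rc$. We fix $\vartheta$ so small that
\begin{equation}\label{angle}
P_t^*\Oc_{\rho/2}\subset\Oc_{3\rho/4},\qquad t\in\Rc.
\end{equation}

For $t>0$ the kernel of $P_t$ is smooth and positive. So $P_t^*:\Xc\to L^1$ is compact, and there is $\gamma_0<1$ such that
\begin{equation}\label{doeblin}
\|P_T^*\nu\|\le\gamma_0\|\nu\|\quad\text{if }\nu(\T^n)=0.
\end{equation}
From \eqref{smooth}, \eqref{doeblin} and the representation of $P_t$ by a diffusion, we have
\begin{equation}\label{decay}
\Df(P_t^*m,P_t^*m')\le Ce^{-ct}\,\Df(m,m'),\qquad\Df(P_t^*m,m)\le Ct^{1/2},\qquad t\ge0.
\end{equation}
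With the maximum principle, these facts show that $P_t^*m_0$ is an admissible flow. They also show that $\Mc\Ac_\rho\subset C\Ac_\rho$.

\begin{lemma}\label{fullI}
For $F\in\Ac_\rho$ we have $\|F\|_\infty\le C\|\Mc F\|_\infty^{1/3}$.
\end{lemma}

\begin{proof}
Let $\eps=\|\Mc F\|_\infty\le T$ and $h(t)=F(P_t^*m)$. The integral of $h$ over any interval of length $T$ is at most $\eps$ in modulus. For every $\tau>0$,
\[
\int_t^{t+\tau}h-\int_{t+T}^{t+T+\tau}h=\int_t^{t+T}h-\int_{t+\tau}^{t+\tau+T}h.
\]
By \eqref{decay}, $|h(t+s)-h(t)|\le Ce^{-ct}s^{1/2}$. Hence
\[
|h(t)-h(t+T)|\le\inf_{\tau>0}\Big(\frac{2\eps}\tau+Ce^{-ct}\tau^{1/2}\Big)\le C\eps^{1/3}e^{-2ct/3}.
\]
Sum over $t=0,T,2T,\dots$, and use $h(\infty)=F(\hat m)=\Mc F(\hat m)/T$.
\end{proof}

\subsection{The inverse problem}

\begin{proof}[Proof of Theorems \ref{thmA} and \ref{thmB} for Problem I]
By \eqref{dpe}, the difference of the data of $F_1$ and $F_2$ is $V=\Mc(F_1-F_2)\in C\Ac_\rho$. Lemma \ref{fullI} gives $\omega_\Pc(\eps)\le C\eps^{1/3}$. Applying Proposition \ref{upper} to $V/C$, and then Lemma \ref{fullI}, gives all the upper bounds in Theorem \ref{thmB}.

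To see that $1/3$ is optimal, let $\varphi=\varphi_j/\|\varphi_j\|_{C^0}$ with $j$ large. By \eqref{smooth} with $t=1/\lambda_j$, we have $\|\nabla\varphi\|_{C^0}\le C\lambda_j^{1/2}$. So $F(\mu)=c\lambda_j^{-1/2}\int\varphi\,d\mu$ belongs to $\Ac_\rho$. It satisfies $\|F\|_\infty=c\lambda_j^{-1/2}$ and $\|\Mc F\|_\infty\le c\lambda_j^{-3/2}$. The ratios $\lambda_{j+1}/\lambda_j$ are bounded by Weyl's law, so $\omega_\Pc(\eps)\ge c\eps^{1/3}$.

Let $W$ be a test polynomial of degree $k$. For large $C_0$, the cost $F=e^{-C_0k}W$ belongs to $\Ac_\rho$. If $[W]\le\eps$ on $Z_E$, then $|\Mc F|\le Te^{-C_0k}\eps\le\eps$ on $E$. Comparing $F$ with zero and using \eqref{normone}, we obtain \eqref{transfer}. So Proposition \ref{lower} applies.

Finally, let $\#E\le M$. Take $J=2^k$, where $k$ is the least even integer with $2^{k^2}>M$. Some test polynomial has $\Mc W=0$ on $E$, and hence $\omega_E(0)\ge e^{-C_0k}$.
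\end{proof}

\begin{remark}
The failure of H\"older stability on finite-dimensional sets persists under a much stronger a priori bound. Suppose that $\Oc_\rho$ is defined with the norm of $C^{-s}=(C^s)^*$ instead of total variation. For $J=16$ we have $|z(\mu)|\le C_sk^{1+s/n}\|\mu\|_{C^{-s}}$, so $k^{-C_sk}W$ belongs to the resulting class. If $N(E,r)=O(r^{-d})$, Lemma \ref{aux} with $r=2^{-k/(4d)}$ makes $\Mc W$ at most $e^{-ck^2/d}$ on $E$, for large $k$. This is smaller than every fixed power of $k^{-C_sk}$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thmC}(1)]
Put $y_j(\mu)=\int\varphi_j\,d\mu$ and $a_j=y_j(m_0)$, so that $y_j(P_t^*m_0)=a_je^{-\lambda_jt}$.

Suppose that $f$ is nonresonant and all $a_j$ are nonzero. By \eqref{doeblin} and compactness, $\Psi=P_T^*$ satisfies the hypotheses of Lemma \ref{orbit}. By simplicity, the eigenfunctions $\zeta_\tau$ are multiples of the monomials $y^\alpha$. None of these vanishes at $m_1=P_T^*m_0$. If $\Mc(F_1-F_2)$ vanishes on the orbit, it therefore vanishes on $\Dc$, and by continuity on $\Pc$. Lemma \ref{fullI} gives $F_1=F_2$.

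Conversely, if $a_j=0$, let $F=y_j$. If all $a_j$ are nonzero and $f$ is resonant, choose multi-indices $\alpha\ne\alpha'$ with $\alpha\cdot\lambda=\alpha'\cdot\lambda$, and let $F=a^{\alpha'}y^\alpha-a^\alpha y^{\alpha'}$. In both cases $F$ is not identically zero on $\Pc$, but $F(P_t^*m_0)=0$ for all $t\ge0$. A small multiple of $F$ lies in $\Ac_\rho$ and has the same data as zero along the orbit.
\end{proof}

\section{The Master Equation}

\subsection{Auxiliary results}

\begin{lemma}\label{forward}
Let $\kappa$ be small and $\Fs\in\Bc_\kappa$. Then \eqref{mfg} has a unique solution for each $m_0\in\Pc$, and $m(t;m_0)$ is an admissible flow. The data $(u(0),m(T))$ extend holomorphically to $m_0\in\Oc_{\rho/2}$, and there
\begin{equation}\label{small}
\|u(t)\|_{C^3}+\|m(t)-P_t^*m_0\|\le C\kappa,\qquad0\le t\le T.
\end{equation}
Solutions for two costs in $\Bc_\kappa$ and two initial probability measures satisfy
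\begin{multline}\label{stab}
\sup_t\big(\|u_1(t)-u_2(t)\|_{C^1}+\Df(m_1(t),m_2(t))\big)\\
\le C\,\Df(m_1(0),m_2(0))+C\sup_t\|(\Fs_1-\Fs_2)(\cdot,m_1(t))\|_{C^0}.
\end{multline}
\end{lemma}

\begin{proof}
\textbf{Construction.} Write $m(t)=P_t^*m_0+\nu(t)$. We solve
\begin{equation}\label{mild}
\begin{aligned}
u(t)&=\int_t^TP_{s-t}\big[\Fs(\cdot,m(s))-\tfrac12\nabla u(s)\cdot\nabla u(s)\big]\,ds,\\
\nu(t)&=\int_0^tP_{t-s}^*\dv\big(m(s)\nabla u(s)\big)\,ds
\end{aligned}
\end{equation}
among bounded holomorphic maps $(u,\nu):\Rc\times\Oc_{\rho/2}\to C^3\times\Xc$. The integrals are taken along straight segments. These stay in $\Rc$, and their directions have argument less than $\vartheta$ in modulus. By \eqref{smooth} and duality, $P_t^*\dv$ has norm at most $C|t|^{-1/2}$ on vector measures. Parametrizing the segments by $[0,1]$ shows that the right sides are again holomorphic.

Consider the set $\|u\|\le A\kappa$, $\|\nu\|\le A^2\kappa$, with supremum norms. For $A$ large and then $\kappa$ small, \eqref{angle} keeps $m$ in $\Oc_{7\rho/8}$, and \eqref{mild} maps this set into itself. On $\Oc_{7\rho/8}$ the map $\Fs$ is $C\kappa$-Lipschitz for total variation, by Cauchy's estimate. Changes $(\delta u,\delta\nu)$ therefore alter the two right sides by at most
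\[
C\kappa(\|\delta u\|+\|\delta\nu\|)\quad\text{and}\quad C\|\delta u\|+C\kappa\|\delta\nu\|.
\]
So the map is a contraction for the norm $\|u\|+\kappa^{1/2}\|\nu\|$. Formula \eqref{mild} also defines the values at $t=0$ and $t=T$, holomorphically in $m_0$. This proves \eqref{small}.

For real $t$ and $m_0\in\Pc$, the fixed point is real. The second equation is then a linear Fokker--Planck equation, whose unique solution is the law of the diffusion with drift $-\nabla f-\nabla u$. Thus $m(t)\in\Pc$. The drift and its divergence are bounded, which gives $1/2$-H\"older continuity in time and the $L^\infty$ bound. Uniqueness for \eqref{mfg} follows from monotonicity \cite{LL}.

\textbf{Stability.} Let $a=\sup_t\|u_1-u_2\|_{C^1}$ and $b=\sup_t\Df(m_1,m_2)$. Let $\eta$ be the last supremum in \eqref{stab}. The first equation in \eqref{mild} gives $a\le C\eta+C\kappa(a+b)$.

Test the second equation against a smooth $1$-Lipschitz function $\psi$. By \eqref{smooth} and \eqref{small}, $\nabla P_{t-s}\psi$ is bounded, and $\nabla P_{t-s}\psi\cdot\nabla u_2(s)$ has Lipschitz constant at most $C\kappa(t-s)^{-1/2}$. Hence
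\[
b\le C\,\Df(m_1(0),m_2(0))+Ca+C\kappa b.
\]
For small $\kappa$ these two inequalities give \eqref{stab}. With $\Fs_1=\Fs_2$, this completes the proof that the flow is admissible.
\end{proof}

\begin{lemma}\label{energy}
Let $\kappa$ be small, $\Fs\in\Bc_\kappa$ and $\Psi(m_0)=m(T)$. On the measures of mass one in $\Oc_{\rho/4}$, the map $\Psi$ is a total variation contraction with a constant $\gamma<1$ independent of $\Fs$. It maps these measures into a compact subset of $\Dc$. Moreover, with $F$ as in \eqref{pot},
\begin{equation}\label{cons}
F(\Psi(m_0))-F(m_0)=\int_{\T^n}\big(Lu(0)-\tfrac12|\nabla u(0)|^2\big)\,dm_0,\qquad m_0\in\Pc.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{small} and Cauchy's estimate, $\Psi-P_T^*$ is $C\kappa$-Lipschitz on $\Oc_{\rho/4}$. With \eqref{doeblin}, this gives the contraction. Since $\Psi$ preserves mass and preserves $\Pc$, the image lies in $\Oc_{\gamma\rho/4}$. By \eqref{mild}, $\Psi(m_0)=P_\tau^*m(T-\tau)+O(\tau^{1/2})$ uniformly in $m_0$. As $P_\tau^*:\Xc\to L^1$ is compact, the image is a totally bounded subset of $L^1$.

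For \eqref{cons}, put
\[
\mathcal E(t)=\int\big(Lu-\tfrac12|\nabla u|^2\big)\,dm(t)+F(m(t)).
\]
The map $t\mapsto u(t)$ is continuous in $C^0$ and bounded in $C^3$, hence continuous in $C^2$. So $\mathcal E$ is continuous on $[0,T]$. On $(0,T)$ the pair $(u,m)$ is analytic with values in $C^3\times\Xc$. By \eqref{pot} and \eqref{mfg},
\begin{align*}
\mathcal E'&=\big\langle Lu-\tfrac12|\nabla u|^2+\Fs,\ \partial_tm\big\rangle+\big\langle L\partial_tu-\nabla u\cdot\nabla\partial_tu,\ m\big\rangle\\
&=-\langle\partial_tu,\partial_tm\rangle+\langle\partial_tu,\partial_tm\rangle=0.
\end{align*}
Since $u(T)=0$, the equality $\mathcal E(0)=\mathcal E(T)$ is \eqref{cons}.
\end{proof}

We fix $\kappa_0$ so that both lemmas hold in $\Bc_{3\kappa_0}$. Note that adding a constant $a$ to $\Fs$ adds $a(T-t)$ to $u$ and does not change $m$.

\begin{lemma}\label{fullII}
In Problem II, $\omega_\Pc(\eps)\le C\eps^{1/8}$.
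\end{lemma}

\begin{proof}
We may assume that $\eps$ is small. Suppose that the data of $\Fs_1$ and $\Fs_2$ differ by at most $\eps$ on $\Pc$, and let $\Phi=F_1-F_2$. Each $F_i(\mu)=\int\Fs_i(x,\mu)\,d\mu(x)$ belongs to $C\Ac_\rho$. Interpolation and \eqref{small} give $\|u_1(0)-u_2(0)\|_{C^2}\le C\eps^{1/3}$. Subtracting the two identities \eqref{cons}, we get
\[
|\Phi(\Psi_1(m))-\Phi(m)|\le C\eps^{1/3},\qquad m\in\Pc.
\]
Iterate this $j$ times from any two points. The oscillation of $\Phi$ on $\Pc$ is then at most $Cj\eps^{1/3}+C\gamma^j$. With a suitable $j\asymp\ell$, this is at most $C\eps^{1/4}$.

The function $s\mapsto\Phi((1-s)m+s\delta_x)$ has bounded second derivative on $[0,1]$. So its derivative at zero, which is $\frac{\delta\Phi}{\delta m}(m,x)$, is $O(\eps^{1/8})$. By \eqref{pot}, $\|\Fs_1-\Fs_2-a\|_\infty\le C\eps^{1/8}$, where $a=\Phi(\hat m)$ and $|a|\le2\kappa$. Apply \eqref{stab} to $\Fs_1$ and $\Fs_2+a$. This gives $\|u_1(0)-u_2(0)-aT\|_{C^0}\le C\eps^{1/8}$, and hence $|a|\le C\eps^{1/8}$.
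\end{proof}

\subsection{The inverse problem with time boundary data}

\begin{proof}[Proof of Theorems \ref{thmA} and \ref{thmB} for Problem II]
\textbf{Upper bounds.} Let $\Fs_1,\Fs_2\in\Bc_\kappa$. Let $x\in\T^n$, and let $\psi$ be $1$-Lipschitz with $\psi(0)=0$. By Lemma \ref{forward}, the functions
\[
m_0\mapsto u_1(0,x)-u_2(0,x),\qquad m_0\mapsto\int\psi\,d\big(\Psi_1(m_0)-\Psi_2(m_0)\big)
\]
belong to $C\Ac_{\rho/2}$, uniformly in $x$ and $\psi$. Proposition \ref{upper} converts a bound for the difference of the data on $E$ into a bound on $\Pc$. Lemma \ref{fullII} then gives the stated estimates.

\textbf{Lower bounds.} Let $S\in C^4(\T^n)$ have Fourier coefficients $(1+|\xi|^2)^{-n-4}$. Put
\[
Q(\mu)=\int S*\mu\,d\mu,\qquad\Fs_1(x,\mu)=\kappa'\big(2S*\mu(x)-Q(\mu)\big).
\]
For small $\kappa'>0$ we have $\Fs_1\in\Bc_{\kappa/2}$, with $F_1=\kappa'Q$. We verify \eqref{transfer} for the admissible flow of $\Fs_1$.

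Given a test polynomial $W$ of degree $k$, define
\[
\mathscr W(x,\mu)=(1-k)W(\mu)+k\sum_{i,j}\partial_{ij}w(z(\mu))\,\chi_{ij}(x).
\]
By Euler's identity, $\mathscr W=W+\frac{\delta W}{\delta m}$ on $\Pc$. As a map into $C^3$, it is bounded by $C^k$ on $\Oc_\rho$ and has Lipschitz constant at most $C^k$ on $(\Pc,\Df)$. For a real measure $\nu$,
\[
|z_{ij}(\nu)|\le Ck\|\chi_{ij}\|_{H^{n+4}}\,Q(\nu)^{1/2}\le C^kQ(\nu)^{1/2}.
\]
Thus $|D^2W(m)(\nu,\nu)|\le C^kQ(\nu)$ for $m\in\Pc$. For large $C_0$, the function $\kappa'Q+e^{-C_0k}W$ is therefore strictly convex, and
\[
\Fs_2=\Fs_1+e^{-C_0k}\mathscr W\in\Bc_\kappa.
\]

Since $\int\mathscr W(x,m)\,dm(x)=W(m)$, \eqref{normone} gives $\|\Fs_1-\Fs_2\|_\infty\ge e^{-C_0k}$. On the other hand, $\|\mathscr W(\cdot,m)\|_{C^0}\le k[W](m)$. Suppose that $[W]\le\eps$ on $Z_E$. By \eqref{stab}, the two equilibria from any $m_0\in E$ differ by at most $Cke^{-C_0k}\eps\le\eps$ throughout $[0,T]$. This proves \eqref{transfer}, and Proposition \ref{lower} applies.
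\end{proof}

\begin{proof}[Proof of Theorem \ref{thmC}(2)]
Let $a$ be the constant value of $\Fs_1(\cdot,\hat m)$. The solution from $\hat m$ is $(a(T-t),\hat m)$. Differentiate \eqref{mild} there in a direction of mass zero. Since $\nabla u=0$ and $\frac{\delta\Fs_1}{\delta m}(\cdot,\hat m)=0$, the variation of $u$ vanishes. So does that of $\nu$. Hence $D\Psi_1(\hat m)=P_T^*$. By Lemma \ref{energy}, Lemma \ref{orbit} applies to $\Psi_1$.

The map $\Psi_1$ is $\Df$-continuous on $\Pc$ and has relatively compact range in $L^1$. It is therefore continuous from $(\Pc,\Df)$ to $L^1$. So each $\zeta_\tau\circ\Psi_1$ is continuous on $\Pc$. It is analytic along segments, and it equals $\tau\zeta_\tau\not\equiv0$ on $\Pc\cap\Dc$. Its zero set is thus closed and nowhere dense. The complement of these countably many zero sets is a dense $G_\delta$. Let $m_0$ belong to it, and put $m_j=\Psi_1^j(m_0)$.

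Suppose that $\Fs_2$ has the same data as $\Fs_1$ at every $m_j$, and let $\Phi=F_1-F_2$. By \eqref{cons}, $\Phi(m_{j+1})=\Phi(m_j)$ for all $j$. Lemma \ref{orbit}(2) shows that $\Phi-\Phi(m_1)$ vanishes on $\Dc$, and hence on $\Pc$. By \eqref{pot}, $\Fs_1-\Fs_2$ is constant. The equality $u_1(0)=u_2(0)$ at $m_0$ forces this constant to be zero.
\end{proof}

Together with Lemma \ref{generic}, this completes the proof of Theorem \ref{thmC}.

\end{document}
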